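# Coalition formation with few non-transferable resources or a planar map: approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies coalition formation for task allocation in the service model, where each task needs at most $k$ robots spread over at most $\Delta$ distinct services. For arbitrary fleets the best approximation ratio is linear in $k$, unless $NP\subseteq BPP$. We consider two physical sources of capability. In the first, a robot can perform a service if it meets thresholds on $p$ non-transferable resources. In the second, it must have a given skill and be within range of a site on a planar map. We give deterministic polynomial time algorithms with ratio $O(\Delta)$ for two resources, and with ratio $O(\Delta\log k/\log\log k)$ for three resources and for planar maps with a fixed number of skills. Unless $NP\subseteq BPP$, both ratios are optimal up to constant factors: the first for $k\ge\Delta$, and the second for $\Delta\ge4$ and $k$ sufficiently large in terms of $\Delta$. The lower bound for maps allows the services of one task to have different sites. Under the same assumption, four resources force a ratio of $\Omega(k/\log^4k)$, already for $\Delta=2$. The sublogarithmic upper bounds follow from a theorem for arbitrary fleets, whose ratio depends on the density of the graphs that can be embedded in the fleet.

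**Keywords** Coalition formation · Task allocation · Multi-robot · Approximation algorithms · Hardness of approximation

## 1 Introduction

Many tasks can only be completed by a team of robots, and a team that is one robot short earns nothing. The coalition formation problem asks for disjoint teams that complete a set of tasks of maximum total utility. As teams grow to dozens or hundreds of robots, it becomes important to know how the attainable solution quality depends on the team size $k$.

Shehory and Kraus [22] gave a guarantee that is logarithmic in $k$, but it concerns cost. Service and Adams [21] showed that utility behaves differently: a greedy algorithm has ratio $k+1$, and a ratio almost linear in $k$ is unavoidable. Their lower bounds let an adversary decide freely which robot can perform which service. The service model, however, was introduced to summarize physical facts, namely that a robot must itself carry the resources a service uses [21,23]. This leaves open whether large coalitions remain hard when capabilities come from a few physical quantities, such as payload, endurance or position.

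This paper answers that question. Suppose that each robot has arbitrary amounts of $p$ resources, each service specifies a minimum amount of each, and each task uses at most $\Delta$ distinct services. For example, a task that needs forty scouts and ten carriers has $k=50$ and $\Delta=2$. The numbers of robot types and of services in the system are unrestricted. The best polynomial time ratios are as follows. All lower bounds assume $NP\not\subseteq BPP$.

| Fleet | Best ratio | Range of the lower bound | Theorems |
|---|---|---|---|
| Two resources | $\Theta(\Delta)$ | $k\ge\Delta$ | 4.1, 5.5 |
| Three resources | $\Theta(\Delta\log k/\log\log k)$ | $\Delta\ge4$, $k\ge k_0(\Delta)$ | 4.4, 5.7 |
| Planar map, fixed number of skills | $\Theta(\Delta\log k/\log\log k)$ | $\Delta\ge4$, $k\ge k_0(\Delta)$, several sites per task | 4.4, 5.7 |
| Four or more resources | $\Omega(k/\log^4k)$, and at most $k+1$ [21] | $\Delta\ge2$, $k$ large | 4.1 |

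The two middle rows are the main result. For fixed $\Delta$, they show that a guarantee on utility slightly better than logarithmic is attainable for these fleets, and that it cannot be improved.

The algorithm behind these rows uses no geometry. It solves a linear program and then computes a sequence of minimum cuts. The cuts divide each fractional coalition into members who have substitutes and members for whom there is little competition. On any fleet the resulting ratio is $O((\Gamma_\Delta+\Delta)\log k/\log\log k)$, where $\Gamma_\Delta$ is a density parameter of the fleet (Theorem 5.6). The matching lower bound uses demands of geometrically increasing size to force tasks to agree on a label.

Section 2 discusses earlier work and Sect. 3 defines the problem. Section 4 proves the lower bounds. Section 5 presents and analyzes the algorithms, and Sect. 6 concludes.

## 2 Related work

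Vig and Adams [23] introduced the service model because sensors and actuators, unlike the resources of software agents, cannot be pooled. Related formulations include matchings with lower quotas, for which Arulselvan et al. [2] give a ratio linear in the largest quota, and the budgeted allocation problems of Aziz et al. [3]. Two lines of work are especially close to this paper.

### 2.1 Bounded coalition size

Service and Adams [21] prove that coalition formation with $m$ tasks is NP-hard to approximate within $m^{1-\epsilon}$. They solve it exactly in time $O(n^{2j}m)$ for $n$ agents of $j$ types, and within a factor $k+1$ for coalitions of size at most $k$. For fixed $k$, local search for weighted set packing reduces the ratio to about $k/2$ [5,17].

Their reduction from $k$-set packing uses one service per task. Lee, Svensson and Thiery [16] have since raised the hardness of $k$-set packing from $\Omega(k/\log k)$ [13] to $\Omega(k)$, assuming $NP\not\subseteq BPP$. Thus bounding $\Delta$ alone does not help.

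Our main reduction follows the variable gadget scheme of [13,16] and uses the sparsification argument of Lee and Manurangsi [15]. Its new ingredient is a gadget that needs only two services per request and can be realized with three resources or on a planar map.

### 2.2 Geometric packing

Call a task *rigid* if it demands every agent capable of any of its services. With rigid tasks, coalition formation is set packing, and geometry is known to help. Bar-Yehuda et al. [4] obtain ratio $2\Delta$ for unions of $\Delta$ intervals. Chan and Har-Peled [7] obtain a constant ratio for regions of linear union complexity, and Ene et al. [9] extend this to points with capacities. In the non-rigid case, tasks that each need a given number of agents from one interval are preemptive jobs, and Lawler's dynamic program [14] applies. We know of no earlier $o(k)$ ratio for general demands in the classes studied here.

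We borrow the ordering and alteration method of [7,9], the sampling argument of Clarkson and Shor [8], and the sparse connecting graphs of Pyrga and Ray [18]. These tools count intersections between fixed sets. A non-rigid task may use an arbitrary subset of a region, and Theorem 4.4 shows that this freedom makes the problem strictly harder. We handle it with the reserves of Lemma 5.2, whose nested structure was suggested by the chain decompositions of Feldman et al. [10]. Grouping weights into separated bands is a standard device in matching algorithms, see for example [12].

## 3 Problem description

Let $\mathcal A$ be a set of $n$ individually listed agents and $\mathcal T$ a set of $m$ tasks. A *fleet* specifies, for each service $s$, the set $N(s)\subseteq\mathcal A$ of agents that can perform it. For a set $S$ of services, write $N(S)=\bigcup_{s\in S}N(s)$.

**Definition 1** (Service Model [21,23]) Task $t$ has a utility $u_t>0$, a nonempty set $S_t$ of services, and a positive integer demand $k_t(s)$ for each $s\in S_t$. It is satisfied if $k_t(s)$ agents of $N(s)$ are assigned to it for each $s\in S_t$. Each agent performs at most one service for at most one task. The goal is to maximize the total utility of the satisfied tasks.

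Throughout, $|S_t|\le\Delta$ and $\sum_s k_t(s)\le k$ for every task. An algorithm has ratio $\alpha$ if it always obtains at least $1/\alpha$ of the optimum. Logarithms are binary, and $k\ge16$ in every bound involving $\log\log k$.

**Definition 2** ($p$-Resource Fleet) Each agent $a$ has a resource vector $R_a\in\mathbb Q_{\ge0}^p$, and each service $s$ has a threshold vector $Q_s\in\mathbb Q_{\ge0}^p$. We have $a\in N(s)$ exactly when $R_a\ge Q_s$ in every coordinate.

**Definition 3** (Planar Fleet with $\sigma$ Skills) Agents stand at vertices of a connected planar graph with positive edge lengths. Each agent has an arbitrary subset of $\sigma$ skills. A service consists of a skill, a vertex called its site, and a radius. An agent can perform the service exactly when it has the skill and its distance from the site is at most the radius.

Definition 3 includes disks in the Euclidean plane. To see this, draw all segments between the relevant points and place a vertex at each crossing.

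**Definition 4** (Density) A *contact* of a list $V_1,\dots,V_q$ of sets of agents is a pair $\{i,j\}$ such that some agent belongs to $V_i$, to $V_j$, and to no other set of the list. The *density* $\Gamma_\Delta$ of a fleet is the least number such that every list $N(S_1),\dots,N(S_q)$ with all $|S_i|\le\Delta$ has at most $\Gamma_\Delta q$ contacts.

The contacts form a graph whose edges are agents. Reductions from independent set embed graphs in exactly this way.

## 4 Complexity results

We use three published results. A *2-CSP* has variables over a finite alphabet and constraints that each involve two distinct variables.

**Fact A** (PCP theorem and parallel repetition [1,19]) *There is an absolute integer $b\ge1$ with the following property. For every $\epsilon\in(0,1/2]$ it is NP-hard to distinguish satisfiable 2-CSPs from those in which at most an $\epsilon$ fraction of the constraints can be satisfied, even when the constraint graph is regular and the alphabet has size at most $\epsilon^{-b}$.*

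The usual biregular instances are made regular by copying variables [15, Lemma 10].

**Fact B** ([16, Theorems 3.1, 4.2 and 4.3]) *There is an absolute $\kappa>0$ such that for every $q\ge1$ there are a constant $f$ and a randomized polynomial time reduction with the following properties. It maps a formula to a number $\nu>0$ and a family $\mathcal F$ of nonempty sets of size at most $q$, with each element in at most $f$ sets. With probability at least $0.9$, the maximum number of disjoint sets in $\mathcal F$ is at least $\nu$ if the formula is satisfiable, and at most $\nu/(\kappa q)$ otherwise.*

The bound $f$ holds because the sets in [16] are the satisfying assignments of the constraints of a CSP of constant arity, degree and alphabet size. Their theorem concerns large $q$. For the remaining values of $q$, take a family with one set, put $\nu=1$, and decrease $\kappa$.

**Fact C** *Unless $NP\subseteq BPP$, maximum independent set in graphs of maximum degree $k$ requires ratio $\Omega(k/\log^4k)$ for large $k$ [6]. In graphs with $m$ vertices it is NP-hard to approximate within $m^{1-\epsilon}$, for every $\epsilon>0$ [24].*

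### 4.1 Two and four resources

These two cases only require coordinates for known reductions (compare [9,21]).

**Theorem 4.1** *Unless $NP\subseteq BPP$, every polynomial time algorithm has ratio*

1. *$\Omega(\Delta)$ on 2-resource fleets, for $k\ge\Delta$;*
2. *$\Omega(k/\log^4k)$ on 4-resource fleets, for $\Delta=2$ and large $k$.*

*If $k$ is unrestricted, the second case is NP-hard to approximate within $m^{1-\epsilon}$, for every $\epsilon>0$.*

*Proof* For the first claim, apply Fact B with $q=\Delta$ and number the elements $1,\dots,n$. Element $i$ becomes an agent and a service, both with vector $(i,n-i)$. Only agent $i$ can perform service $i$. Each set becomes a task of utility 1 that demands the services of its elements once each. Feasible sets of tasks are then exactly the packings.

For the other claims, take a graph on $\{1,\dots,m\}$, without loss of generality with no isolated vertex. An edge $\{i,j\}$ with $i<j$ becomes an agent with vector $(i,m-i,j,m-j)$. Vertex $v$ becomes a task of utility 1. It demands all agents that meet the threshold $(v,m-v,0,0)$ and all that meet $(0,0,v,m-v)$. These are exactly the edges at $v$, so feasible sets of tasks are the independent sets. Now apply Fact C. ∎

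### 4.2 Three resources and planar maps

A *request* is a set of services with demands. Tasks will be unions of requests. The following gadget forces all requests that it serves to agree on a label.

**Lemma 4.2** *For all $d,r\ge1$ there is a fleet with fewer than $(dr+1)^d$ agents, and a request $(i,\alpha)$ with at most two services for each position $i\in\{0,\dots,d-1\}$ and label $\alpha\in\{1,\dots,r\}$, such that:*

1. *requests with a common label and distinct positions can be served together;*
2. *two requests with different labels cannot be served together.*

*Any disjoint union of copies of this fleet is both a 3-resource fleet and a planar fleet with one skill.*

*Proof* Let $M=dr+1$. For $i,j\in\{0,\dots,d-1\}$ and $\delta\in\{1,\dots,r\}$, create a group $X(i,j,\delta)$ of $M^i$ agents. We say that they have *ring* $i$, *column* $j$ and *mark* $\delta$. The rings below $i$ contain

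$$dr(1+M+\dots+M^{i-1})=M^i-1 \tag{1}$$

agents, and the whole fleet contains $M^d-1$. Request $(i,\alpha)$ has two services.

- Its *column service* can be performed by the agents of column $i$ with mark greater than $\alpha$. All of them are demanded. This service is omitted if $\alpha=r$.
- Its *ring service* can be performed by the agents of ring $i$ with mark at most $\alpha$, and by all agents of lower rings. The demand is $d\alpha M^i$.

In the *standard assignment*, the ring service takes the agents of ring $i$ with mark at most $\alpha$. If all requests have label $\alpha$ and distinct positions, their ring services take marks at most $\alpha$ in distinct rings. Their column services take marks greater than $\alpha$ in distinct columns. This proves the first property.

Now consider requests $(i,\alpha)$ and $(j,\beta)$ with $\alpha>\beta$, where possibly $i=j$. The column service of the second takes all $M^i$ agents of $X(i,j,\alpha)$. All of them are capable of the ring service of the first. By (1), that service has only $M^i-1$ capable agents to spare. This proves the second property.

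Take $H$ copies of the fleet, numbered $g=0,\dots,H-1$. For an agent of $X(i,j,\delta)$ in copy $g$, put $\pi=(gd+j)r+\delta$ and $\omega=ir+\delta$. Give it the resource vector

$$(\pi,\ Hdr-\pi,\ dr-\omega).$$

A threshold vector can express any condition of the form "$\pi$ lies in a given interval and $\omega\le\omega_0$". Both kinds of service have this form.

For the planar realization, let $B=2dr+1$. Each copy has centers $o,o_0,\dots,o_{d-1}$ and one vertex for each group. Join $X(i,j,\delta)$ to $o$ by an edge of length $B+ir+\delta$, and to $o_j$ by an edge of length $B-\delta$. This graph consists of copies of $K_{2,dr}$ glued at $o$, so it is planar. Connect the vertices $o$ of the $H$ copies by a path whose edges are longer than $B+dr$.

Within a copy, an indirect route from a center to a group has at least three edges. Its length is therefore at least $3(B-r)>B+dr$. Hence the ring service of $(i,\alpha)$ is given by site $o$ and radius $B+ir+\alpha$. Its column service is given by site $o_i$ and radius $B-\alpha-1$. ∎

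The size of the gadget is exponential in the number of positions, but only polynomial in the number of labels. We therefore need a 2-CSP of degree $d$ with gap $\Omega(d)$ and alphabet size $d^{O(1)}$. The next lemma applies the argument of [15] to partial assignments.

**Lemma 4.3** *Let $\gamma=3b+3$ and let $d$ be a positive multiple of $100$. A randomized polynomial time reduction maps a formula to a 2-CSP with $V$ variables and alphabet size at most $d^{3b}$, in which each variable occurs in at most $d$ constraints (repeated constraints are counted separately). With probability at least $0.9$:*

1. *if the formula is satisfiable, the 2-CSP is satisfiable and has at least $dV/200$ constraints;*
2. *otherwise, every assignment to a set $W$ of variables satisfies at most $\gamma(|W|+V/d)$ constraints inside $W$.*

*Proof* Start from Fact A with $\epsilon=d^{-3}$. Draw $T=dV/100$ constraints independently and uniformly. Delete every sample containing a variable that occurs in more than $d$ samples.

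By regularity, a given variable of a given sample occurs in at most $2T/V=d/50$ other samples in expectation. By Markov's inequality, each sample is deleted with probability at most $1/25$. More than half of the samples are therefore deleted with probability at most $2/25$. Satisfiability is preserved, which proves the first claim.

Suppose that the formula is unsatisfiable. Fix a set of $w\ge V/d$ variables and an assignment to it. The probability that at least $\gamma w$ samples lie inside the set and are satisfied is at most

$$\binom{T}{\gamma w}\epsilon^{\gamma w}\le\Big(\frac{eT\epsilon}{\gamma w}\Big)^{\gamma w}\le d^{-\gamma w}.$$

There are at most $(eV/w)^w d^{3bw}\le d^{(\gamma-1)w}$ choices of set and assignment. The total failure probability is at most $\sum_{w\ge1}d^{-w}<0.1$. A nonempty set $W$ of fewer than $V/d$ variables can be extended to one of size $\lceil V/d\rceil\le|W|+V/d$, so the bound holds for it as well. ∎

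**Theorem 4.4** *There is an absolute constant $c_0>0$ such that the following holds for all $\Delta\ge4$ and $k\ge k_0(\Delta)$. Unless $NP\subseteq BPP$, no polynomial time algorithm has ratio $c_0\Delta\log k/\log\log k$ on 3-resource fleets, or on planar fleets with one skill. This holds even if all utilities are 1.*

*Proof* Let $q=\lfloor\Delta/4\rfloor$ and take $f$ from Fact B. Let $d$ be the largest multiple of $100$ with $d^{\gamma d}\le k$. For $k\ge k_0(\Delta)$ we have $d\ge2qf$ and $d=\Omega(\log k/\log\log k)$. Apply Fact B and Lemma 4.3 to the same formula. With probability at least $0.8$ both succeed, and we assume that they do.

For each element $g$ of the set system and each variable $v$, create a gadget $(g,v)$ from Lemma 4.2 with $d$ positions and $r=fd^{3b}$ labels. In this gadget, give distinct positions to the constraints containing $v$. Give distinct labels to the pairs $(F,\alpha)$, where $g\in F\in\mathcal F$ and $\alpha$ is an alphabet symbol.

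Create a task $(F,e,\alpha,\beta)$ of utility 1 for every $F\in\mathcal F$, every constraint $e$ on variables $v,v'$, and every pair $(\alpha,\beta)$ satisfying $e$. For each $g\in F$, the task makes two requests:

- in gadget $(g,v)$, the request with the position of $e$ and label $(F,\alpha)$;
- in gadget $(g,v')$, the request with the position of $e$ and label $(F,\beta)$.

The task uses at most $4q\le\Delta$ services and at most $2q(dr+1)^d\le d^{\gamma d}\le k$ agents.

Suppose that the formula is satisfiable. Take at least $\nu$ disjoint sets and a satisfying assignment. For each of these sets and each constraint, select the task that agrees with the assignment. Every gadget receives requests with a common label and distinct positions. The optimum is thus at least $\nu dV/200$.

Suppose that the formula is unsatisfiable, and let $\nu^*\le\nu/(\kappa q)$ be the maximum number of disjoint sets. Every set meets a maximum packing, so $|\mathcal F|\le qf\nu^*\le d\nu^*$. Consider any feasible set of tasks, and let $W_F$ be the set of variables occurring in its tasks with first entry $F$. The second property of the gadgets has two consequences.

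First, the tasks with first entry $F$ agree on an assignment to $W_F$. They correspond to distinct constraints satisfied by that assignment, so there are at most $\gamma(|W_F|+V/d)$ of them.

Second, for each variable $v$, the sets $F$ with $v\in W_F$ are pairwise disjoint. Hence $\sum_F|W_F|\le V\nu^*$.

The number of tasks is therefore at most

$$\gamma\Big(V\nu^*+\frac{|\mathcal F|V}{d}\Big)\le2\gamma V\nu^*\le\frac{2\gamma V\nu}{\kappa q}.$$

The two cases differ by a factor $\kappa qd/(400\gamma)=\Omega(\Delta\log k/\log\log k)$. An algorithm with a smaller ratio would decide satisfiability with probability at least $0.8$. ∎

## 5 Coalition formation for fleets of low density

We first bound the density of the fleets of interest. We then develop the rounding procedure, and apply it to two resources and to general fleets.

### 5.1 Density bounds

**Lemma 5.1** *The density $\Gamma_\Delta$ is at most*

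1. *$3\Delta$ for a 3-resource fleet;*
2. *$3\sigma\Delta$ for a planar fleet with $\sigma$ skills;*
3. *$\sqrt{j/2}$ for a fleet with $j$ agent types;*
4. *$\Delta^2\Gamma_1$ for every fleet.*

*Proof* Concatenate $S_1,\dots,S_q$ into a list of $E\le\Delta q$ entries, keeping repetitions. A *support* is a graph on the entries in which, for every agent, the entries that it can perform induce a connected subgraph. If $\{i,i'\}$ is a contact, a support must have an edge between an entry from $S_i$ and an entry from $S_{i'}$. For the first two claims it therefore suffices to construct supports with at most $3E$ and $3\sigma E$ edges. The underlying constructions are classical (see [20] for the first and [18] for supports in the plane), and we include the arguments.

*Three resources.* Order the entries by each of their three thresholds, breaking ties by index. Identify each entry with its vector of three ranks. For each entry $e$ and each coordinate, consider the entries that precede $e$ in both other coordinates. If there are any, join $e$ to the one that comes first in the chosen coordinate. This creates at most $3E$ edges.

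The set $P$ of entries that an agent can perform is an intersection of initial segments of the three orders. We show that distinct $e,e'\in P$ are connected within $P$, by induction on the coordinate sum of $\max(e,e')$. One of them precedes the other in two coordinates, say $e'_1<e_1$ and $e'_2<e_2$. Let $e''$ be the neighbor chosen by $e$ for coordinate 3. Then $e''_1<e_1$, $e''_2<e_2$ and $e''_3\le e'_3$, so $e''\in P$. Either $e''=e'$, or $\max(e',e'')$ has a smaller coordinate sum and induction applies.

*Planar fleets.* First ignore skills. If entry $i$ has site $v_i$ and radius $r_i$, put $\phi_i(v)=\operatorname{dist}(v,v_i)-r_i$. The *owner* of a vertex $v$ is the entry minimizing $\phi_i(v)$, with ties broken by index. By the triangle inequality, if $i$ owns $v$, then it owns every vertex on a shortest path from $v$ to $v_i$. Thus the vertices owned by an entry, if there are any, form a connected set containing its site.

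Contract these sets and remove loops and parallel edges, which gives a simple planar graph. Join each entry that owns nothing to the owner of its site. There are at most $3E$ edges in total.

Suppose that $\phi_i(v)\le0$. If $i'$ owns a vertex $w$ on a shortest path from $v_i$ to $v$, then

$$\phi_{i'}(v)\le\phi_{i'}(w)+\operatorname{dist}(w,v)\le\phi_i(w)+\operatorname{dist}(w,v)=\phi_i(v)\le0 .$$

The owners along the path therefore connect $i$ to the owner of $v$ through entries whose ranges contain $v$. So the graph is a support.

With skills, build this graph for each set of one or two skills, on the entries that use those skills, and take the union. Any two entries that an agent can perform are connected, through entries that it can perform, in the graph for their skills. Each entry takes part in $\sigma$ graphs, so there are at most $3\sigma E$ edges.

*The remaining claims.* Each agent type witnesses at most one contact, so there are at most $\min(j,q^2/2)\le q\sqrt{j/2}$ contacts. For the last claim, replace each nonempty $S_i$ by one uniformly random member. Each contact survives with probability at least $\Delta^{-2}$, and at most $\Gamma_1q$ contacts survive. ∎

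### 5.2 Fractional coalitions and reserves

A *configuration* $c$ consists of a task $t(c)$ and disjoint sets $K_{c,s}\subseteq N(s)$ of size $k_{t(c)}(s)$, one for each $s\in S_{t(c)}$. Its coalition is $C_c=\bigcup_sK_{c,s}$ and its utility is $u_c=u_{t(c)}$. The configuration linear program is

$$\max\sum_cu_cx_c\quad\text{subject to}\quad\sum_{c:\,t(c)=t}x_c\le1\ \ (t\in\mathcal T),\qquad\sum_{c:\,a\in C_c}x_c\le1\ \ (a\in\mathcal A),\qquad x\ge0 .$$

Its value $LP$ is at least the optimum. Separating the dual amounts to finding a minimum weight coalition for one task, which is a bipartite matching problem [21, Theorem 4.2]. The ellipsoid method [11] therefore finds an optimal solution with polynomially many nonzero entries in polynomial time.

From now on we consider only configurations with $x_c>0$, and write $x(\mathcal D)=\sum_{c\in\mathcal D}x_c$. A *role* of $c$ is a pair $\rho=(c,s)$ with $s\in S_{t(c)}$. Write $x_\rho=x_c$, $K_\rho=K_{c,s}$ and $N_\rho=N(s)$.

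We will give every agent and every role an integer *level* $\ell(\cdot)\ge0$. The levels determine the sets

$$I_\rho=\{a\in K_\rho:\ell(a)\ge\ell(\rho)\},\qquad G_c=C_c\setminus\bigcup_{\rho\text{ of }c}I_\rho,\qquad U_c=\bigcup_{\rho\text{ of }c}\{a\in N_\rho:\ell(a)<\ell(\rho)\}.$$

The members of $I_\rho$ will be backed by a reserve of substitutes. The other members of $C_c$ form its *core* $G_c$. Note that $G_c\subseteq U_c$. The point of the next lemma is that the sets $U_c$, which are defined by services and levels alone, have little overlap.

**Lemma 5.2** *Let $x$ be feasible and let $0<\eta\le1/2$ be rational. In polynomial time one can find levels, and a reserve $z_\rho:\mathcal A\to[0,1]$ supported on $N_\rho\setminus C_c$ for each role $\rho=(c,s)$, such that:*

- *(a) $\sum_a z_\rho(a)=\eta|I_\rho|$ for every role $\rho$;*
- *(b) $\sum_\rho x_\rho z_\rho(a)\le1$ for every agent $a$;*
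- *(c) $\sum_{c:\,a\in U_c}x_c\le2$ for every agent $a$;*
- *(d) for every integer $L\ge0$, the configurations that have a role of level greater than $L$ have total $x$-weight at most $\eta^Lk\sum_cx_c$.*

**Algorithm 5.1** Levels and Reserves

1. Let $A_0=\mathcal A$ and let $P_0$ be the set of all roles. Repeat steps 2–4 for $i=0,1,\dots$ until $A_i$ and $P_i$ are both empty.
2. Compute a maximum flow $\varphi$ in the network with the following arcs:
   - from the source to each $\rho\in P_i$, with capacity $\eta x_\rho|K_\rho\cap A_i|$;
   - from each $\rho=(c,s)\in P_i$ to each $a\in(N_\rho\setminus C_c)\cap A_i$, with capacity $x_\rho$;
   - from each $a\in A_i$ to the sink, with capacity $1$.
3. Let $P_{i+1}$ and $A_{i+1}$ be the roles and agents reachable from the source in the residual network.
4. Give level $i$ to the agents of $A_i\setminus A_{i+1}$ and to the roles of $P_i\setminus P_{i+1}$. For these roles, set $z_\rho(a)=\varphi(\rho,a)/x_\rho$.

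*Proof* Consider round $i$. A role that receives level $i$ is unreachable, so its source arc is saturated. Since $I_\rho=K_\rho\cap A_i$, this gives (a).

Such a role sends no flow into $A_{i+1}$, because a reverse arc would then make it reachable. Each agent therefore contributes to reserves only in the round in which it receives its level. The capacity of its sink arc gives (b).

Let $a$ have level $i$. If $a\in U_c\setminus C_c$, then some role of $c$ lies in $P_{i+1}$ and has an arc to $a$. This arc leads from a reachable node to an unreachable one, so it carries flow $x_c$. Such configurations thus have total weight at most 1. Those with $a\in C_c$ also have total weight at most 1, by feasibility of $x$. This proves (c).

Put $W_i=\sum_cx_c|C_c\cap A_i|$, so that $W_i\le|A_i|$. The sink arcs of $A_{i+1}$ are saturated, and the flow has value at most $\eta W_i$. Hence

$$W_{i+1}\le|A_{i+1}|\le\eta W_i .$$

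A role with $K_\rho\cap A_i=\emptyset$ has source capacity zero and carries no flow, so it is unreachable. It follows that the algorithm stops after $O(\log n)$ rounds. It also follows that

$$\sum_{\rho\in P_{L+1}}x_\rho\le W_L\le\eta^LW_0\le\eta^Lk\sum_cx_c,$$

which proves (d). ∎

### 5.3 Rounding

Fix $x$, $\eta$ and the output of Algorithm 5.1. Call a set $\mathcal C$ of configurations *$D$-sparse* if every $\mathcal D\subseteq\mathcal C$ satisfies

$$\sum_{\{c,c'\}\subseteq\mathcal D:\ G_c\cap G_{c'}\ne\emptyset}x_cx_{c'}\le D\,x(\mathcal D),$$

where the sum is over pairs of distinct configurations. Sparsity will come from the following form of the Clarkson–Shor argument.

**Lemma 5.3** *In a fleet with $\Gamma_\Delta\le\Gamma$, associate with each $c\in\mathcal D$ a set $V_c$ of the form $N(S)$ with $|S|\le\Delta$. Let $B$ be a set of agents with $\sum_{c\in\mathcal D:\,a\in V_c}x_c\le2$ for all $a\in B$. Then*

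$$\sum_{\{c,c'\}\subseteq\mathcal D:\ V_c\cap V_{c'}\cap B\ne\emptyset}x_cx_{c'}\le8\Gamma\,x(\mathcal D).$$

*Proof* Put each $V_c$ into a list independently with probability $x_c/4$. For a pair in the sum, fix $a\in V_c\cap V_{c'}\cap B$. With probability at least $1/2$, no other set containing $a$ is chosen. The pair is therefore a contact with probability at least $x_cx_{c'}/32$. The expected number of contacts is at most $\Gamma x(\mathcal D)/4$. ∎

The next lemma shows that the reserves take care of all conflicts other than those between two cores.

**Lemma 5.4** *If $\mathcal C$ is $D$-sparse, then a feasible allocation of utility at least $\frac1{4\Lambda}\sum_{c\in\mathcal C}u_cx_c$ can be found in deterministic polynomial time, where*

$$\Lambda=1+2D+2\Delta(1+1/\eta).$$

*The algorithm need not know $D$.*

*Proof* We define a measure of the damage that one configuration does to another, select configurations that suffer little damage, and then show that their tasks can all be satisfied.

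*Damage.* Call two configurations adjacent if their cores meet. By averaging, every nonempty $\mathcal D\subseteq\mathcal C$ has a member whose neighbors in $\mathcal D$ have total weight at most $2D$. Repeatedly remove a member minimizing this weight, and order $\mathcal C$ in reverse order of removal. The earlier neighbors of each configuration then have total weight at most $2D$.

Define the *claim* of $c$ on agent $a$ by $w_c(a)=1$ if $a\in C_c$, and by $w_c(a)=\max_{\rho\text{ of }c}z_\rho(a)$ otherwise. Feasibility of $x$ and Lemma 5.2(b) give

$$\sum_cx_cw_c(a)\le2 . \tag{2}$$

For a role $\rho$, let $r_\rho=\eta|I_\rho|$ and $y_\rho=\mathbf 1_{I_\rho}+z_\rho$. By Lemma 5.2(a), the entries of $y_\rho$ sum to $(1+1/\eta)r_\rho$. For distinct $c,c'\in\mathcal C$, define

$$\theta(c,c')=\mathbf 1[t(c)=t(c')]+\mathbf 1[c'\text{ is an earlier neighbor of }c]+\sum_{\rho\text{ of }c:\ r_\rho>0}\frac{\langle y_\rho,w_{c'}\rangle}{r_\rho}.$$

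The task constraints, the ordering and (2) show that $\sum_{c'\ne c}x_{c'}\theta(c,c')\le\Lambda$ for every $c$. Let $\Lambda'\le\Lambda$ be the maximum of 1 and these sums. This number can be computed without knowing $D$.

*Selection.* For $Y\subseteq\mathcal C$, put

$$\Phi(Y)=\sum_{c\in Y}u_c\Big(1-\sum_{c'\in Y\setminus\{c\}}\theta(c,c')\Big).$$

If each $c$ is placed in $Y$ independently with probability $x_c/(2\Lambda')$, then $\mathbb E\,\Phi(Y)\ge\frac1{4\Lambda}\sum_{c\in\mathcal C} u_cx_c$. Since $\Phi$ is quadratic in the indicators of $Y$, the method of conditional expectations finds a set $Y$ attaining this bound. Let

$$Z=\Big\{c\in Y:\sum_{c'\in Y\setminus\{c\}}\theta(c,c')<1\Big\}.$$

Then $\sum_{c\in Z}u_c\ge\Phi(Y)$. The members of $Z$ have distinct tasks and disjoint cores.

*Feasibility.* We divide the agents fractionally among the members of $Z$. Give $c\in Z$ the share

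$$g_c(a)=\begin{cases}1,&a\in G_c,\\ w_c(a)\prod_{c'\in Z\setminus\{c\}}(1-w_{c'}(a)),&a\notin G_c.\end{cases}$$

The shares of an agent sum to at most 1. Indeed, if the agent lies in the core of some $c\in Z$, then $w_c(a)=1$ and all other shares vanish. Otherwise the sum is the probability that exactly one of several independent events occurs.

Fix $c\in Z$ and put $\lambda(a)=\min\{1,\sum_{c'\in Z\setminus\{c\}}w_{c'}(a)\}$. Then $g_c(a)\ge w_c(a)(1-\lambda(a))$ for every $a$. By the definition of $Z$,

$$\sum_{\rho\text{ of }c:\ r_\rho>0}\frac{\langle y_\rho,\lambda\rangle}{r_\rho}<1 . \tag{3}$$

Let $P$ be a nonempty set of roles of $c$, and let $\rho^*\in P$ maximize $r_\rho$. Roles with $r_\rho=0$ have $y_\rho=0$, so (3) gives $\sum_{\rho\in P}\langle y_\rho,\lambda\rangle\le r_{\rho^*}$. The sets $K_\rho$ for $\rho\in P$ and the support of $z_{\rho^*}$ are disjoint subsets of $N_P=\bigcup_{\rho\in P}N_\rho$. Consequently,

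$$\begin{aligned}\sum_{a\in N_P}g_c(a)&\ge\sum_{\rho\in P}\big(|K_\rho|-\langle\mathbf 1_{I_\rho},\lambda\rangle\big)+r_{\rho^*}-\langle z_{\rho^*},\lambda\rangle\\&\ge\sum_{\rho\in P}|K_\rho|+r_{\rho^*}-\sum_{\rho\in P}\langle y_\rho,\lambda\rangle\ \ge\ \sum_{\rho\in P}|K_\rho| .\end{aligned}$$

Now let $P$ be any set of roles of members of $Z$. Apply this inequality to the roles of each configuration and add the results. Since the shares of each agent sum to at most 1, we obtain $|N_P|\ge\sum_{\rho\in P}|K_\rho|$. This is Hall's condition for giving every role $\rho$ its own $|K_\rho|$ agents from $N_\rho$. One bipartite matching therefore satisfies all the tasks of $Z$. ∎

### 5.4 Two resources

With two resources, the level of an agent can be treated as a third resource.

**Theorem 5.5** *For fleets with at most two resources, there is a deterministic polynomial time algorithm with ratio $220\Delta$, for coalitions of any size.*

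*Proof* Run Algorithm 5.1 on an optimal $x$ with $\eta=1/2$, and let $J$ be the largest level. For the analysis, give agent $a$ an additional resource of amount $J-\ell(a)$. Regard each role $\rho$ as a service with its original thresholds and the additional threshold $J-\ell(\rho)+1$. In this fleet with at most three resources, each $U_c$ has the form $N(S)$ with $|S|\le\Delta$.

By Lemmas 5.1 and 5.2(c), Lemma 5.3 applies with $V_c=U_c$, $B=\mathcal A$ and $\Gamma=3\Delta$. Since $G_c\subseteq U_c$, the set of all configurations is $24\Delta$-sparse. Lemma 5.4 then applies with $\Lambda=1+48\Delta+6\Delta\le55\Delta$. ∎

### 5.5 General fleets

With three resources, the same step would create a fourth, and the density of 4-resource fleets is unbounded. We instead count conflicts one level at a time. By Lemma 5.2(d), few levels matter when all utilities are comparable. Set

$$h=\big\lceil\sqrt{\log k}\,\big\rceil,\qquad\eta=1/h,\qquad L=\Big\lceil\frac{\log(4k^2)}{\log h}\Big\rceil=O\Big(\frac{\log k}{\log\log k}\Big).$$

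**Algorithm 5.2** Coalition Formation with Reserves

1. Compute an optimal solution $x$ of the configuration program.
2. For each integer $i$, let *band* $i$ consist of the tasks with $(2k)^i\le u_t<(2k)^{i+1}$.
3. For each nonempty band separately, using the entire fleet:
   - run Algorithm 5.1 on the restriction of $x$ to the band;
   - discard the configurations that have a role of level greater than $L$;
   - apply Lemma 5.4 to the remaining configurations.
4. Retain the allocations of the even bands or those of the odd bands, whichever have greater total utility.
5. Scan the retained coalitions in order of decreasing utility. Accept each one that is disjoint from those already accepted.

**Theorem 5.6** *On every fleet, Algorithm 5.2 returns a feasible allocation of utility at least $LP/(32\Lambda)$, where $\Lambda=1+16\Gamma_\Delta L+2\Delta(h+1)$. Its ratio is therefore*

$$O\Big(\Gamma_\Delta\frac{\log k}{\log\log k}+\Delta\sqrt{\log k}\Big).$$

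*The algorithm is deterministic, and its running time is a polynomial whose degree does not depend on $k$, $\Delta$ or the fleet.*

*Proof* There are at most $m$ nonempty bands, so the running time follows from Sects. 5.2 and 5.3. Different bands contain different tasks, and step 5 makes the coalitions disjoint. The output is thus feasible.

Fix band $i$. Let $X_i$ be its total $x$-weight and $LP_i\ge(2k)^iX_i$ its contribution to $LP$. By Lemma 5.2(d), the discarded configurations have weight at most $\eta^LkX_i\le X_i/(4k)$. Their contribution is at most $(2k)^{i+1}X_i/(4k)\le LP_i/2$.

Let $\mathcal D$ be any set of remaining configurations of the band. All their core agents have levels in $\{0,\dots,L-1\}$. For each level $j$ in this range, let $B_j$ be the set of agents of level $j$, and put

$$V_c^j=N\big(\{s\in S_{t(c)}:\ell(c,s)>j\}\big).$$

Then $V_c^j\cap B_j=U_c\cap B_j\supseteq G_c\cap B_j$. By Lemmas 5.2(c) and 5.3, the sum of $x_cx_{c'}$ over the pairs in $\mathcal D$ whose cores meet in $B_j$ is at most $8\Gamma_\Delta x(\mathcal D)$. Summing over $j$ shows that the remaining configurations are $8\Gamma_\Delta L$-sparse.

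Lemma 5.4 now gives utility at least $LP_i/(8\Lambda)$ in band $i$. Step 4 therefore retains utility at least $LP/(16\Lambda)$.

Coalitions of one band are disjoint. Hence a coalition rejected in step 5 meets an accepted coalition of a higher band, and we charge its utility to that coalition. An accepted coalition of band $i$ meets at most $k$ coalitions in each of the bands $i-2,i-4,\dots$. Its total charge is at most

$$k\sum_{j\ge1}(2k)^{i-2j+1}\le(2k)^i,$$

which is at most its own utility. Step 5 thus keeps at least half of the retained utility. ∎

**Theorem 5.7** *Algorithm 5.2 has ratio*

1. *$O(\Delta\log k/\log\log k)$ on 3-resource fleets;*
2. *$O(\sigma\Delta\log k/\log\log k)$ on planar fleets with $\sigma$ skills;*
3. *$O((\sqrt j+\Delta)\log k/\log\log k)$ on fleets with $j$ agent types;*
4. *$O((\Delta^2\Gamma_1+\Delta)\log k/\log\log k)$ on every fleet.*

*Proof* Substitute Lemma 5.1 into Theorem 5.6, and use $\sqrt{\log k}=O(\log k/\log\log k)$. ∎

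The dependence on $k$ comes from the freedom to choose among capable agents. If all tasks are rigid, then $C_c=N(S_{t(c)})$. Lemma 5.3 with $V_c=C_c$ and $B=\mathcal A$, followed by Lemma 5.4 with $\eta=1/2$, then gives ratio $O(\Gamma_\Delta+\Delta)$. For general demands, the loss against the linear program is unavoidable even without a complexity assumption.

**Theorem 5.8** *For every fixed $\Delta\ge2$, the worst-case ratio of $LP$ to the optimum is $\Theta(\log k/\log\log k)$, both on 3-resource fleets and on planar fleets with one skill.*

*Proof* The upper bound follows from Theorem 5.6 and Lemma 5.1. For the lower bound, let $d$ be the largest integer with $(d^2+1)^d\le k$. Take one gadget of Lemma 4.2 with $r=d$. For $i=0,\dots,d-1$, let task $i$ be the request $(i,i+1)$, with utility 1.

The labels are distinct, so the optimum is 1. In the standard assignments, an agent of $X(i,j,\delta)$ is used only by tasks $i$ and $j$. Giving each standard assignment weight $1/2$ is therefore feasible. Hence $LP\ge d/2=\Omega(\log k/\log\log k)$. ∎

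## 6 Conclusions

This paper has examined how the approximability of multi-robot coalition formation depends on the source of the robots' capabilities. For any fixed $\Delta\ge4$, and assuming $NP\not\subseteq BPP$, the best ratio is constant with two non-transferable resources and $\Theta(\log k/\log\log k)$ with three. With four it is linear in $k$ up to polylogarithmic factors. Planar maps with a fixed number of skills behave like three resources when a task may have several sites. More generally, for fixed $\Delta$, the almost linear lower bound of Service and Adams can hold only for classes of fleets in which dense graphs can be embedded.

Several cases remain open. For three resources and planar maps, Theorem 4.4 does not cover $\Delta\le3$, although Theorem 5.8 rules out a better guarantee relative to the configuration program for $\Delta\in\{2,3\}$. We also do not know whether a constant ratio is possible on planar maps when all services of a task share one site and one radius. Finally, the results are asymptotic. The constants have not been optimized, the algorithms have not been tested empirically, and for moderate $k$ the greedy bound $k+1$ is smaller than the bounds proved here.

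## References

1. Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM, 45*(3), 501–555.
2. Arulselvan, A., Cseh, Á., Groß, M., Manlove, D. F., & Matuschke, J. (2018). Matchings with lower quotas: Algorithms and complexity. *Algorithmica, 80*(1), 185–208.
3. Aziz, H., Chan, H., Cseh, Á., Li, B., Ramezani, F., & Wang, C. (2021). Multi-robot task allocation—complexity and approximation. In *Proceedings of AAMAS*.
4. Bar-Yehuda, R., Halldórsson, M. M., Naor, J., Shachnai, H., & Shapira, I. (2006). Scheduling split intervals. *SIAM Journal on Computing, 36*(1), 1–15.
5. Berman, P. (2000). A d/2 approximation for maximum weight independent set in d-claw free graphs. *Nordic Journal of Computing, 7*(3), 178–184.
6. Chan, S. O. (2016). Approximation resistance from pairwise-independent subgroups. *Journal of the ACM, 63*(3), Article 27.
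7. Chan, T. M., & Har-Peled, S. (2012). Approximation algorithms for maximum independent set of pseudo-disks. *Discrete & Computational Geometry, 48*(2), 373–392.
8. Clarkson, K. L., & Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry, 4*, 387–421.
9. Ene, A., Har-Peled, S., & Raichel, B. (2011). Geometric packing under non-uniform constraints. arXiv:1107.2949.
10. Feldman, M., Svensson, O., & Zenklusen, R. (2016). Online contention resolution schemes. In *Proceedings of SODA*.
11. Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.
12. Gupta, M., & Peng, R. (2013). Fully dynamic (1+ε)-approximate matchings. In *Proceedings of FOCS*.
13. Hazan, E., Safra, S., & Schwartz, O. (2006). On the complexity of approximating k-set packing. *Computational Complexity, 15*(1), 20–39.
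14. Lawler, E. L. (1990). A dynamic programming algorithm for preemptive scheduling of a single machine to minimize the number of late jobs. *Annals of Operations Research, 26*, 125–133.
15. Lee, E., & Manurangsi, P. (2024). Hardness of approximating bounded-degree Max 2-CSP and independent set on k-claw-free graphs. In *Proceedings of ITCS*. arXiv:2309.04099.
16. Lee, E., Svensson, O., & Thiery, T. (2024). Asymptotically optimal hardness for k-set packing and k-matroid intersection. arXiv:2409.17831.
17. Neuwohner, M. (2023). Passing the limits of pure local search for weighted k-set packing. In *Proceedings of SODA*.
18. Pyrga, E., & Ray, S. (2008). New existence proofs for ε-nets. In *Proceedings of the Symposium on Computational Geometry*.
19. Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing, 27*(3), 763–803.
20. Schnyder, W. (1989). Planar graphs and poset dimension. *Order, 5*, 323–343.
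21. Service, T. C., & Adams, J. A. (2011). Coalition formation for task allocation: Theory and algorithms. *Autonomous Agents and Multi-Agent Systems, 22*, 225–248.
22. Shehory, O., & Kraus, S. (1998). Methods for task allocation via agent coalition formation. *Artificial Intelligence, 101*(1–2), 165–200.
23. Vig, L., & Adams, J. A. (2007). Coalition formation: From software agents to robots. *Journal of Intelligent and Robotic Systems, 50*(1), 85–118.
24. Zuckerman, D. (2006). Linear degree extractors and the inapproximability of max clique and chromatic number. In *Proceedings of STOC* (pp. 681–690).
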